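\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}

\title{The Second Phase Transition in Five Point Energy Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\startproof{\medskip\noindent{\bf Proof: }}
\def\endproof{$\spadesuit$\medskip}
\def\R{\mathbb{R}}

\begin{document}
\maketitle

\section*{Preface}

Schwartz showed that the triangular bi-pyramid is the only minimizer of
the Riesz $s$-energy of five points on the sphere exactly when
$s \in (-2,0) \cup (0,15.048...)$, and he identified the configuration
that takes over at the upper end of this range. This paper deals with
everything beyond the lower end. We find all the minimizers for all
$s<-2$, and we prove that this half line contains exactly one more
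phase transition, at
$$s=-2.3683...$$

The proof works for any odd number of points on a sphere of any
dimension. The even case goes back to Bj\"orck, so the Riesz problem on
spheres is now solved for every $s<-2$. No step of the proof needs a
computer.

\section{Introduction}

\subsection{The Riesz Energy Problem}

Let $S^d \subset \R^{d+1}$ be the unit sphere, with $d \geq 1$. A
{\it configuration\/} is a list $X=(x_1,...,x_N)$ of points of $S^d$. In
statements about uniqueness we identify configurations which differ by
an isometry and a relabeling. For $s \neq 0$, the {\it Riesz energy\/}
of $X$ is
\begin{equation}
R_s(X)={\rm sign}(s) \sum_{i<j} \|x_i-x_j\|^{-s}.
\end{equation}
A {\it minimizer\/} always means a global minimizer. When $s<0$ the
energy is continuous at collisions, and so we allow repeated points.
Forbidding them would not change the infimum, but the infimum might
then not be attained.

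On $S^2$ the minimizers for $s>-2$ are known for only a few values of
$N$. The cases $N=4,6,12$ belong to the theory of universal optimality
[{\bf CK}], and the case $N=8$ is settled in the recent preprint
[{\bf KLT}]. For $N=5$, the triangular bi-pyramid (TBP) was shown to be
optimal for the logarithmic energy in [{\bf DLT}], for $s=-1$ in
[{\bf HS}], and for $s=1,2$ in [{\bf S1}]. Schwartz [{\bf S2}] then gave
a computer-assisted proof of the phase transition predicted in
[{\bf MKS}]. See also [{\bf S3}].

\begin{theorem}[Schwartz]
\label{schwartz}
There is a constant $s^*=15.048...$ with the following properties.
Among $5$-point configurations on $S^2$, the TBP is the only minimizer of
$R_s$ precisely when $s \in (-2,0) \cup (0,s^*)$. For
$s \in (s^*,15+25/512]$ the minimum is attained by a square pyramid.
\end{theorem}

This theorem does not say what the minimizers are when $s \leq -2$. At
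$s=-2$ they are the configurations with center of mass at the origin;
see Equation \ref{sum} below. For $s<-2$, Bj\"orck [{\bf B}] solved the
corresponding problem for probability measures: the mass should be
divided equally between two antipodal points. This takes care of every
even $N$.

An odd number of points cannot be divided equally, and the answer then
depends on $s$. For $N=3$ the equilateral triangle gives way to an
antipodal arrangement at $s=-\log(9/4)/\log(4/3)$. See the paper
[{\bf NBK}] of Nerattini, Brauchart, and Kiessling, and also
[{\bf M}, \S 5.1]. The paper [{\bf NBK}] is the closest to ours. It
reports, on numerical grounds, the two five point phases described
below and the location of the crossover between them. We know of no
earlier proof of this picture, or of its analogue for any larger odd
$N$.

\subsection{Main Results}

From now on $N=2m+1 \geq 3$. A {\it weighted triangle\/} is a
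configuration with $m$ points at a location $x$, another $m$ points at a
location $x'$, and one point at a location $z$. The three locations need
not be distinct. Two kinds of weighted triangles matter.
\begin{itemize}
\item The {\it dipole\/} has $m+1$ points at one pole and $m$ points at
the opposite pole.
\item For $y \in [0,1]$, the {\it isosceles triangle\/} $\Delta(y)$ lies
on a great circle. In the plane of that circle it is given by
$$x=(\sqrt{1-y^2},-y), \qquad x'=(-\sqrt{1-y^2},-y), \qquad z=(0,1).$$
\end{itemize}
For $s \in (-4,-2)$, let $y(s)$ be the solution in $(0,1/2]$ of
\begin{equation}
\label{height}
2my\,(2-2y)^{-1-s/2}=1.
\end{equation}
We check in \S \ref{isosceles} that there is exactly one.

\begin{theorem}[Main]
For each odd $N \geq 3$ there is a number $s_N \in (-3,-2)$ such that
the following holds for $N$-point configurations on $S^d$, for every
$d \geq 1$.
\begin{enumerate}
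\item If $s<s_N$, the dipole is the only minimizer of $R_s$.
\item If $s=s_N$, the minimizers are the dipole and $\Delta(y(s))$.
\item If $s_N<s<-2$, then $\Delta(y(s))$ is the only minimizer of $R_s$.
\end{enumerate}
\end{theorem}

The next result locates the transition.

\begin{theorem}
\label{constant}
The number $s_N$ is the only $s \in (-4,-2)$ such that
\begin{equation}
\label{transition}
\bigg(\frac{1+y(s)}{2}\bigg)^{1-s/2}=\frac{m+1}{2}\,y(s).
\end{equation}
We have $s_3<s_5<s_7<\cdots$, and
$$s_N=-2-\frac{1}{(N-1)\log 2}+O(N^{-2}).$$
\end{theorem}

Solving Equation \ref{transition} numerically gives $s_5=-2.3683...$
This decimal value plays no role in the proofs. Together with Theorem
\ref{schwartz}, which supplies the last two rows, the Main Theorem gives
the following table for five points on $S^2$.

\begin{center}
\begin{tabular}{ll}
exponents & minimizers \\ \hline
$s<s_5$ & the dipole, with weights $3,2$ \\
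$s_5<s<-2$ & $\Delta(y(s))$, with weights $2,2,1$ \\
$s=-2$ & all configurations with center of mass $0$ \\
$-2<s<s^*$, $s \neq 0$ & the TBP \\
$s^*<s \leq 15+25/512$ & a square pyramid
\end{tabular}
\end{center}

Our results also settle a question from [{\bf NBK}]. Let $v_s(n)$ be the
minimum, over $n$-point configurations on $S^2$, of the average of
$(\|x_i-x_j\|^{-s}-1)/s$ over all pairs. The authors of [{\bf NBK}]
expected $n \mapsto v_s(n)$ to be strictly concave for $s<-2$. Their
Question 2 asks whether this is so at least for all sufficiently
negative $s$. The answer is no.

\begin{corollary}
\label{concave}
There is no $s<-2$ for which $n \mapsto v_s(n)$ is concave.
\end{corollary}

\subsection{Ideas in the Proof}

When $s<-2$ the energy rewards two things. The center of mass should be
at the origin, and any two points should be equal or antipodal. An odd
number of points cannot do both. The dipole gives up the first goal,
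while the isosceles triangle nearly achieves it by sending one point
away from the others. We have to rule out all the ways of sharing this
job among several points.

We borrow the overall plan of [{\bf S2}]: confine the minimizers to a
manageable region, move each configuration in that region to a small
family while lowering the energy, and then study the family. The
individual steps are different, because the number of points and the
dimension are unbounded.

The main tool is Dal\'en's inequality [{\bf D}] from statistics, which
says that a sample has the largest possible kurtosis when all its
members but one are equal. We use it twice. First, it shows that a
cluster with a given center of mass has the least internal energy when
it has a single outlier. Second, for points on a sphere, the variance in
the direction of the center of mass is itself a kurtosis. This lets us
show that a single outlier is also best for the interaction with a mass
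on the far side of the sphere. To pass from moments to energy we use
Hermite interpolation, in the tradition of [{\bf Y}] and [{\bf CK}].

\section{Outline of the Proof}

In this section we fix notation, state four lemmas, and deduce the Main
Theorem from them.

\subsection{A Change of Potential}

Let $s<-2$ and write
$$a=-s/2=1+\epsilon, \qquad \epsilon>0.$$
The {\it bond\/} between two points of $S^d$ is the number
$$u(x,x')=\frac{\|x-x'\|^2}{4}=\frac{1-x \cdot x'}{2} \in [0,1].$$
For $u \geq 0$ define
\begin{equation}
h(u)=\frac{u-u^a}{\epsilon}.
\end{equation}
Given a list $P$ of $n$ points of $S^d$, let $Z(P)$ be their vector sum.
Let $U(P)$, $F_a(P)$, $H(P)$ be the sums of $u$, $u^a$, $h(u)$,
respectively, over the $\binom{n}{2}$ bonds of $P$. Expanding
$\|Z(P)\|^2$ gives
\begin{equation}
\label{sum}
U(P)=\frac{n^2-\|Z(P)\|^2}{4}.
\end{equation}
We have $R_s=-4^aF_a$ and $F_a=U-\epsilon H$. So, minimizing $R_s$ is the
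same as maximizing $F_a$, and also the same as minimizing the
{\it defect\/}
\begin{equation}
\label{defect}
N^2-4F_a(X)=\|Z(X)\|^2+4\epsilon H(X).
\end{equation}
(The term $\|Z\|^2$ is also split off in [{\bf KLT}], for $s>-2$.) The
dipole has $F_a=m(m+1)$ and defect $1$, for every $a$.

\subsection{Confinement}

A {\it splitting\/} of $X$ is a partition of $X$ into a list $P$ of
$m+1$ points and a list $Q$ of $m$ points. We call the splitting
{\it good\/} if there are a unit vector $e$ and a number $\delta$ such
that
\begin{enumerate}
\item $\|Z(X)\| \leq 1$.
\item $Z(Q)=-(m-\delta)e$ and $0 \leq \delta \leq 3/8$.
\item $Z(P) \cdot e \geq m-1/2+\delta$.
\item $x \cdot e \geq 0$ for all $x \in P$.
\end{enumerate}
We prove the following result in \S \ref{confine}.

\begin{lemma}[Confinement]
Let $m \geq 2$ and $1<a \leq 6/5$. Every minimizer has a good splitting.
\end{lemma}

\subsection{Symmetrization}

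The next result is the main step. We prove it in \S \ref{symm}, using
the tools in \S \ref{prelim}.

\begin{lemma}[Symmetrization]
Let $m \geq 2$ and $1<a \leq 6/5$. If $X$ has a good splitting and is not
a weighted triangle, then some weighted triangle has strictly lower
energy than $X$.
\end{lemma}

\subsection{Endgame}

Write $y_a=y(-2a)$ and $M(a)=F_a(\Delta(y_a))$. Set $\overline a=6/5$
when $m \geq 2$, and $\overline a=3/2$ when $m=1$. We prove the last two
lemmas in \S \ref{endgame}, along with Theorem \ref{constant} and
Corollary \ref{concave}.

\begin{lemma}[Triangle]
Let $m \geq 1$ and $1<a<2$. A weighted triangle which maximizes $F_a$
among weighted triangles is either the dipole or $\Delta(y_a)$.
\end{lemma}

\begin{lemma}[Crossing]
The function $M$ is strictly decreasing on $(1,2)$, and
$M(a_N)=m(m+1)$ for some $a_N \in (1,\overline a)$.
\end{lemma}

\noindent
{\bf Proof of the Main Theorem:}
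Set $s_N=-2a_N$. Suppose first that $1<a \leq \overline a$. Minimizers
exist by compactness, and each one is a weighted triangle. This is
trivial for $m=1$, and for $m \geq 2$ it follows from the Confinement
Lemma and the Symmetrization Lemma. The Triangle Lemma leaves two
candidates, and the Crossing Lemma says which one wins. In particular,
the dipole is the only minimizer when $a=\overline a$.

Now let $a>\overline a$. Since bonds lie in $[0,1]$, every $X$ other
than the dipole satisfies
$F_a(X) \leq F_{\overline a}(X)<m(m+1)$.
\endproof

\section{Preliminaries}
\label{prelim}

In this section and the next two, $m \geq 2$ and $0<\epsilon \leq 1/5$.
All decimals in the proofs are exact rational numbers.

\subsection{Estimates for the Potential}

We will use the bound
\begin{equation}
\label{fifth}
2^{-1/5}<0.871,
\end{equation}
which holds because $0.871^5>0.501$.

\begin{lemma}
\label{hbounds}
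The following is true for $u \in (0,1]$.
\begin{enumerate}
\item $h''(u)<0<h'''(u)$.
\item $u(1-u) \leq h(u) \leq -u \log u$.
\item $h(u) \geq 2u-3.2u^2$.
\item $-h'(u) \geq 1-1.2(1-u)/u$.
\item If $u \geq 1/2$ then $h'(u) \leq 0$ and $h''(u) \geq -2.1$.
\item If $u_0 \in (0,1]$ and $u \geq u_0/5$ then
$$h(u) \geq h(u_0)+h'(u_0)(u-u_0)-0.9\,\frac{(u-u_0)^2}{u_0}.$$
\end{enumerate}
\end{lemma}

\startproof
Let $\ell(u)=\int_u^1 t^{\epsilon-1}\,dt$. Then
$$h(u)=u\ell(u), \qquad h'(u)=a\ell(u)-1, \qquad
h''(u)=-au^{\epsilon-1}.$$
Item 1 is immediate. Items 2 and 4 come from
$1-u \leq \ell(u) \leq -\log u \leq (1-u)/u$.
For Item 3, we have $\ell(u) \geq 5-5u^{1/5}$, and the
arithmetic-geometric mean inequality gives
$$5u^{1/5} \leq 4 \cdot (3/4)+(4/3)^4u \leq 3+3.2u.$$

For Item 5, note that $h'(1/2)=(1-a2^{-\epsilon})/\epsilon \leq 0$
because $2^{\epsilon} \leq 1+\epsilon$. Also
$-h''(u) \leq 2a2^{-\epsilon}$ for $u \geq 1/2$. This last quantity
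increases with $\epsilon$ on $(0,1/5]$, and so it is less than
$2.4 \times 0.871<2.1$.

For Item 6 we use Taylor's Theorem with the integral remainder. For
$\tau \in [0,1]$ we have $u_0+\tau(u-u_0) \geq u_0(1-4\tau/5)$. Since
$h''(t) \geq -1.2/t$, the remainder is at least $-(u-u_0)^2/u_0$ times
$$1.2\int_0^1 \frac{1-\tau}{1-4\tau/5}\,d\tau=\frac{3}{8}(4-\log 5).$$
This is less than $0.9$ because $\log 5>1.6$.
\endproof

\subsection{The Kurtosis Bound}

For real numbers the next result is Dal\'en's inequality [{\bf D}]. We
include a proof to keep the paper self-contained.

\begin{lemma}
\label{kurtosis}
Let $n \geq 2$, let $w_1,...,w_n$ be Euclidean vectors with sum $0$, and
let $W=\frac{1}{n}\sum \|w_i\|^2$. Then
$$\frac{1}{n}\sum \|w_i\|^4 \leq \bigg(\frac{n^2}{n-1}-3\bigg)W^2.$$
\end{lemma}

\startproof
Suppose first that the $w_i$ are real numbers. We can assume $W=1$. For
$n=2$ and $n=3$ the two sides are equal, because three numbers with sum
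$0$ satisfy
\begin{equation}
\label{three}
2(w_1^4+w_2^4+w_3^4)=(w_1^2+w_2^2+w_3^2)^2.
\end{equation}
Let $n \geq 4$ and take a list which maximizes $\sum w_i^4$ under our two
constraints. By Lagrange multipliers, the entries of any such list are
roots of a cubic $t^3-\lambda t-\mu$. If three different values occur,
say $w_1,w_2,w_3$, then they add up to $0$. Move $(w_1,w_2,w_3)$ along
the circle of triples having the same sum and the same sum of squares.
By Equation \ref{three} the list remains a maximizer. After a small
generic move $w_1,w_2,w_3,w_4$ are distinct, which is impossible for
roots of a cubic. Hence only two values occur. If their multiplicities
are $k$ and $n-k$ then
$$\frac{1}{n}\sum w_i^4=\frac{n^2}{k(n-k)}-3 \leq \frac{n^2}{n-1}-3.$$

For vectors with coordinates $w_{i\nu}$, the triangle inequality in
$\R^n$ gives
$$\Big(\sum_i \|w_i\|^4\Big)^{1/2} \leq
\sum_{\nu}\Big(\sum_i w_{i\nu}^4\Big)^{1/2}.$$
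Now apply the real case to each coordinate.
\endproof

\subsection{The Energy of a Cluster}

\begin{lemma}[Cluster]
Any list $P$ of $n \geq 2$ points of $S^d$ satisfies
$$H(P) \geq (n-1)\,h\bigg(\frac{U(P)}{n-1}\bigg).$$
Equality holds only if at least $n-1$ of the points coincide.
\end{lemma}

\startproof
We can assume $U=U(P)>0$. Let $w_i=x_i-Z(P)/n$ and define $W$ as in
Lemma \ref{kurtosis}. Then $\sum_{i<j}\|x_i-x_j\|^2=n^2W$. By Lemma
\ref{kurtosis} and the Cauchy-Schwarz inequality,
$$\sum_{i<j}\|x_i-x_j\|^4=
n\sum_i\|w_i\|^4+n^2W^2+2\sum_{i,j}(w_i \cdot w_j)^2
\leq \frac{n^4W^2}{n-1}.$$
In terms of bonds, this says that $\sum u^2 \leq U^2/(n-1)$. Jensen's
inequality, with weights $u/U$, now gives
$$\sum u^{1+\epsilon} \leq U\bigg(\frac{\sum u^2}{U}\bigg)^{\epsilon}
\leq U\bigg(\frac{U}{n-1}\bigg)^{\epsilon}.$$
This is the desired inequality.

In the case of equality, every nonzero bond equals $U/(n-1)$, and so
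there are exactly $n-1$ of them. A location occupied by $k<n$ points
accounts for $k(n-k) \geq n-1$ nonzero bonds. Hence $k \in \{1,n-1\}$ and
the other points all coincide.
\endproof

\subsection{The Outlier Lemma}

Fix a unit vector $e$. For a list $P$ of $m+1$ points of $S^d$, define
\begin{equation}
L(P)=m\,h\bigg(\frac{U(P)}{m}\bigg)+m\sum_{x \in P} h(u(x,-e)).
\end{equation}
The first term is the bound from the Cluster Lemma. The second term is
the interaction of $P$ with $m$ points placed at $-e$.

\begin{lemma}[Outlier]
If $Z(P) \cdot e \geq m-1$, there is a weighted triangle $X^*$ such that
$$Z(X^*)=Z(P)-me, \qquad H(X^*) \leq L(P).$$
\end{lemma}

\startproof
We will construct a list $P^*$, with at least $m$ equal points and
$Z(P^*)=Z(P)$, such that
\begin{equation}
\label{goal}
\sum_{x \in P^*} h(u(x,-e)) \leq \sum_{x \in P} h(u(x,-e)).
\end{equation}
Equation \ref{sum} gives $U(P^*)=U(P)$, so that $H(P^*)=mh(U(P)/m)$.
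We then get $X^*$ by adding $m$ copies of $-e$ to $P^*$.

Set $n=m+1$. Write $Z(P)/n=\rho b$, where $b$ is a unit vector and
$\rho>0$. Let $w_i=x_i-\rho b$. Then
$W=\frac{1}{n}\sum\|w_i\|^2=1-\rho^2$. If $W=0$ we take $P^*=P$, so
assume $W>0$. Write
$$e=(\cos\gamma)\,b+(\sin\gamma)\,b', \qquad \gamma \in [0,\pi/2),$$
where $b'$ is a unit vector perpendicular to $b$.

\medskip\noindent
{\bf Step 1: The variance.}
Since $n\rho \geq m-1$, we have $W \leq 4m/n^2$. Therefore
$$\frac{(m-1)\sqrt W}{2\rho\sqrt m} \leq \frac{m-1}{n\rho}
\leq \frac{Z(P) \cdot e}{n\rho}=\cos\gamma.$$
So we can write the left hand side as $\sin\beta_0$, with $\beta_0>0$
and $\gamma+\beta_0 \leq \pi/2$.

The equation $\|x_i\|=1$ says that $2\rho\,(w_i \cdot b)=W-\|w_i\|^2$.
By Lemma \ref{kurtosis},
$$\frac{1}{n}\sum (w_i \cdot b)^2=
\frac{\frac{1}{n}\sum\|w_i\|^4-W^2}{4\rho^2}
\leq \frac{(m-1)^2W^2}{4m\rho^2}=W\sin^2\beta_0.$$
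Thus the root mean square of the numbers $w_i \cdot b$ equals
$\sqrt W\sin\beta$ for some $\beta \in [0,\beta_0]$. That of the numbers
$w_i \cdot b'$ is then at most $\sqrt W\cos\beta$. By the triangle
inequality, that of the numbers $w_i \cdot e$ is at most
$\sqrt W\sin(\gamma+\beta)$. Hence the numbers
$u_i=u(x_i,-e)=(1+x_i \cdot e)/2$ have standard deviation at most
$$\kappa=\tfrac{1}{2}\sqrt W\sin(\gamma+\beta_0)>0.$$
Let $\mu$ be their mean.

\medskip\noindent
{\bf Step 2: The new list.}
Let $g=(\sin\beta_0)\,b+(\cos\beta_0)\,b'$. Let $P^*$ consist of $m$
copies of $x_+$ and one copy of $x_-$, where
$$x_+=\rho b+\sqrt{W/m}\;g, \qquad x_-=\rho b-\sqrt{mW}\;g.$$
Clearly $Z(P^*)=Z(P)$. The definition of $\beta_0$ gives
$$\|x_+\|^2=\rho^2+\frac{W}{m}+\frac{(m-1)W}{m}=1, \qquad
\|x_-\|^2=\rho^2+mW-(m-1)W=1.$$
Since $g \cdot e=\sin(\gamma+\beta_0)$, the bonds from these points to
$-e$ are
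$$u_+=\mu+\kappa/\sqrt m, \qquad u_-=\mu-\kappa\sqrt m.$$
Counted with multiplicity, they have mean $\mu$ and standard deviation
exactly $\kappa$.

\medskip\noindent
{\bf Step 3: Interpolation.}
We have $u_i-\mu=-\sum_{j \neq i}(u_j-\mu)$. By Cauchy-Schwarz,
$(u_i-\mu)^2 \leq m(n\kappa^2-(u_i-\mu)^2)$, and so
$|u_i-\mu| \leq \kappa\sqrt m$. (This is Samuelson's inequality
[{\bf Sa}].) In particular $u_i \geq u_-$ for all $i$.

Let $\Pi$ be the quadratic polynomial which agrees with $h$ at $u_-$ and
agrees with $h$ to first order at $u_+$. Since $h''<0$, the polynomial
$\Pi$ is concave. Since $h'''>0$, the difference $h(u)-\Pi(u)$ has the
sign of $(u-u_-)(u-u_+)^2$. Therefore
$$\sum h(u_i) \geq \sum \Pi(u_i) \geq m\Pi(u_+)+\Pi(u_-)
=mh(u_+)+h(u_-).$$
The middle inequality holds because the two lists have the same mean
and the second has at least as much variance. This proves Equation
\ref{goal}.
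\endproof

\section{Confinement}
\label{confine}

In this section we prove the Confinement Lemma. Let $X$ be a minimizer
and set
$$\sigma=\|Z(X)\|, \qquad K=\frac{7}{4}\bigg(N-\frac{7}{4}\bigg).$$

\subsection{Two Competitors}

\begin{lemma}
\label{compete}
We have $\sigma \leq 1$ and $4H(X) \leq K(1-\sigma^2)$.
\end{lemma}

\startproof
Let $\Delta=\Delta(y)$ with $y=1/(2m)$. Then $Z(\Delta)=0$ and
$$H(\Delta)=2m\,h\Big(\frac{1+y}{2}\Big)+m^2h(1-y^2).$$
We claim that $4H(\Delta)<K$. We use $h(u) \leq -u\log u$. For $m=2$ this
gives
$$4H(\Delta) \leq 10\log\frac{8}{5}+15\log\frac{16}{15}
<4.71+0.975<5.6875=K.$$
For $m \geq 3$ we bound $-u\log u$ by its tangent lines at $1/2$ and at
$1$, and we get
$$4H(\Delta) \leq (4m+2)\log 2-1<2.8m+0.4<3.5m-1.3125=K.$$

The defect of $X$ is at most that of the dipole and at most that of
$\Delta$. That is,
$$\sigma^2+4\epsilon H(X) \leq \min(1,\epsilon K).$$
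Since $H \geq 0$ we get $\sigma \leq 1$. If $\epsilon K \leq 1$ then
$4\epsilon H(X) \leq \epsilon K-\sigma^2 \leq \epsilon K(1-\sigma^2)$.
Otherwise $4\epsilon H(X) \leq 1-\sigma^2 \leq \epsilon K(1-\sigma^2)$.
\endproof

\subsection{The Principal Axis}

\begin{lemma}
\label{axis}
Some splitting of $X$ has $\|Z(P)-Z(Q)\| \geq N-3/2+\sigma^2$.
\end{lemma}

\startproof
The matrix $I=\sum x_ix_i^t$ is positive semidefinite and has trace $N$.
Let $N-r$ be its largest eigenvalue and let $b$ be a corresponding unit
eigenvector. By Item 2 of Lemma \ref{hbounds},
$$4H(X) \geq \sum_{i<j}\big(1-(x_i \cdot x_j)^2\big)
=\frac{N^2-{\rm trace}(I^2)}{2}.$$
We combine this with Lemma \ref{compete} in two ways. The bound
${\rm trace}(I^2) \leq N(N-r)$ gives $r \leq 2K/N<N/2$. The bound
${\rm trace}(I^2) \leq (N-r)^2+r^2$ gives $r(N-r) \leq K(1-\sigma^2)$.
Since $r(N-r)$ increases on $[0,N/2]$, we get $r \leq 7/4$. But then
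$N-r \geq N-7/4$, and so
\begin{equation}
\label{rbound}
r \leq \tfrac{7}{4}(1-\sigma^2).
\end{equation}

Let $\eta_i=1-|x_i \cdot b| \in [0,1]$ and $\eta=\sum\eta_i$. Then
$r=\sum\omega(\eta_i)$, where $\omega(t)=2t-t^2$. With $\eta$ held fixed,
this concave sum takes its minimum at a list having at most one entry in
$(0,1)$. Hence
$$r \geq \lfloor\eta\rfloor+\omega(\eta-\lfloor\eta\rfloor).$$
The right hand side is strictly increasing in $\eta$ and equals $7/4$ at
$\eta=3/2$. So $\eta \leq 3/2$. On $[0,3/2]$ the right hand side is at
least $(3\eta-1)/2$. Now Equation \ref{rbound} gives
$$\eta \leq \frac{1+2r}{3} \leq \frac{3}{2}-\sigma^2.$$

Choose signs $\chi_i=\pm 1$ such that $\chi_i\,(x_i \cdot b) \geq 0$. The
odd integer $\sum\chi_i$ is within $\eta$ of $Z(X) \cdot b$, and
$\sigma+\eta<3$. Hence $\sum\chi_i=\pm 1$, and the signs define a
splitting. For this splitting,
$\|Z(P)-Z(Q)\| \geq \sum|x_i \cdot b|=N-\eta$.
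\endproof

\subsection{The Best Splitting}

Choose a splitting for which $f=Z(P)-Z(Q)$ is as long as possible. We
check that it is good. Condition 1 is part of Lemma \ref{compete}.

Define $\delta \geq 0$ by $\|Z(Q)\|=m-\delta$. Since $f=Z(X)-2Z(Q)$,
Lemma \ref{axis} gives
$$2(m-\delta) \geq \|f\|-\sigma \geq 2m-\tfrac{1}{2}+\sigma^2-\sigma
\geq 2m-\tfrac{3}{4}.$$
This is Condition 2, with $e=-Z(Q)/\|Z(Q)\|$. We now have
\begin{equation}
\label{f}
f=Z(X)+2(m-\delta)e.
\end{equation}
So $f \cdot e>0$, and the part of $f$ perpendicular to $e$ has length at
most $\sigma$. By Lemma \ref{axis} again,
$$(f \cdot e)^2 \geq \|f\|^2-\sigma^2 \geq (N-3/2)^2.$$
Since $f \cdot e=Z(P) \cdot e+m-\delta$, this is Condition 3.

Finally, let $x \in P$. If we move $x$ from $P$ to $Q$ and exchange the
names of the two lists, we get another splitting. Hence
$\|f-2x\| \leq \|f\|$, which means that $x \cdot f \geq 1$. By Equation
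\ref{f},
$$2(m-\delta)\,(x \cdot e) \geq 1-x \cdot Z(X) \geq 0.$$
This is Condition 4. The Confinement Lemma is proved.

\section{Symmetrization}
\label{symm}

In this section we prove the Symmetrization Lemma. Let $(P,Q)$ be a good
splitting of a configuration $X$. We will collapse $Q$ to the point
$-e$, pull $P$ toward $e$ just enough that the vector sum does not get
longer, and then apply the Outlier Lemma.

\subsection{The Construction}

The index $i$ runs over $P$ and the index $j$ runs over $Q$. Write
$$x_i=c_ie+p_i, \qquad x_j=-(1-\alpha_j)e+q_j,$$
where $p_i$ and $q_j$ are perpendicular to $e$. Set $C=\sum c_i$ and
$p=\sum p_i$. We have
$$c_i \geq 0, \qquad \alpha_j \geq 0, \qquad \sum\alpha_j=\delta, \qquad
\sum q_j=0,$$
and
\begin{equation}
\label{ZX}
Z(X)=(C-m+\delta)e+p, \qquad \|p\| \leq 1.
\end{equation}
We also set
$$u_i=u(x_i,-e)=\frac{1+c_i}{2}, \qquad v_i=1-u_i, \qquad
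V=\sum v_i=\frac{m+1-C}{2}.$$
Condition 3 says that
\begin{equation}
V \leq V_0:=\frac{3}{4}-\frac{\delta}{2}.
\end{equation}
Note that $1/2<V_0 \leq 3/4$.

For $\lambda \in [0,1]$ consider the points
$$x_i'=c_i'e+\lambda p_i, \qquad
c_i'=\sqrt{1-\lambda^2\|p_i\|^2} \geq c_i.$$
As $\lambda$ goes from $1$ to $0$, the sum $C'=\sum c_i'$ goes
continuously from $C$ to $m+1$. We choose $\lambda$ as follows.
\begin{itemize}
\item If $C \geq m$ we take $\lambda=1$. Then
$0 \leq C'-m \leq C-m+\delta$.
\item If $C<m$ we take $\lambda$ so that $C'=\min(m,C+\delta)$. Then
$C'-m=\min(0,C-m+\delta)$.
\end{itemize}
Let $P'$ be the resulting list. Since $C' \geq C \geq m-1/2$, the Outlier
Lemma applies to $P'$. It gives a weighted triangle $X^*$ with
$Z(X^*)=(C'-m)e+\lambda p$. Comparing with Equation \ref{ZX}, we have in
both cases
\begin{equation}
\label{star}
\|Z(X^*)\| \leq \|Z(X)\|, \qquad H(X^*) \leq L(P').
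\end{equation}

\subsection{Proof Strategy}

It remains to compare $H(X)$ with $L(P')$. Setting $u_{ij}=u(x_i,x_j)$,
we have
\begin{align}
\label{pieces}
H(X)-L(P')={}&\Big[H(P)-m\,h\big(U(P)/m\big)\Big]+H(Q) \notag\\
&+\sum_{i,j}\big(h(u_{ij})-h(u_i)\big)+\big(L(P)-L(P')\big).
\end{align}
The Cluster Lemma says that the term in square brackets is non-negative.
For the other three terms we will prove the following inequalities.
\begin{enumerate}
\item $H(Q) \geq \frac{\delta}{2}\Phi_1$, where
$\Phi_1=2m-\delta-1.6\,\delta\,(m-\delta/2)^2/(m-1)$.
\item $\sum_{i,j}(h(u_{ij})-h(u_i)) \geq \frac{\delta}{2}\Phi_2$, where
$\Phi_2=m+1-6.8V_0-0.9J$.
\item $L(P)-L(P') \geq -\frac{\delta}{2}\Phi_3$, where
$\Phi_3=2.1\,\big(V_0(m+1-V_0)-m/2\big)$.
\end{enumerate}
In Inequality 2 we have $J=0$ when $m=2$, and $J=2-0.8\delta+m\delta/2$
when $m \geq 3$.

\subsection{Inequality 1}

Equation \ref{sum} gives $U(Q)=\frac{\delta}{2}(m-\delta/2)$, which is
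less than $m-1$. By the Cluster Lemma and Item 3 of Lemma \ref{hbounds},
$$H(Q) \geq 2U(Q)-\frac{3.2\,U(Q)^2}{m-1}=\frac{\delta}{2}\Phi_1.$$

\subsection{Inequality 2}

We have
\begin{equation}
\label{uij}
u_{ij}-u_i=-\frac{c_i\alpha_j+p_i \cdot q_j}{2}.
\end{equation}
Since $\alpha_j \leq 3/8$ and $\|q_j\|^2=2\alpha_j-\alpha_j^2 \leq 39/64$,
both $\alpha_j$ and $\|q_j\|$ are less than $4/5$. So the numerator in
Equation \ref{uij} is at most $\frac{4}{5}(c_i+1)$, and
$u_{ij} \geq u_i/5$. We can therefore use Item 6 of Lemma \ref{hbounds}.
Summing over $i$ and $j$ gives
\begin{equation}
\label{taylor}
\sum_{i,j}\big(h(u_{ij})-h(u_i)\big) \geq
-\frac{\delta}{2}\sum_i c_ih'(u_i)-0.9E, \qquad
E=\sum_{i,j}\frac{(u_{ij}-u_i)^2}{u_i}.
\end{equation}
Since $0 \leq c_i \leq u_i$, Item 4 of Lemma \ref{hbounds} gives
$-c_ih'(u_i) \geq c_i-1.2v_i$. Hence
\begin{equation}
\label{linear}
-\sum_i c_ih'(u_i) \geq C-1.2V=m+1-3.2V \geq m+1-3.2V_0.
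\end{equation}
Inequality 2 follows from Equations \ref{taylor} and \ref{linear} and the
next result.

\begin{lemma}
$E \leq \frac{\delta}{2}(4V_0+J)$.
\end{lemma}

\startproof
Let $A=\sum\alpha_j^2$ and $q=\sum\alpha_jq_j$. Squaring Equation
\ref{uij}, we get
$$E=\frac{A}{4}\sum_i\frac{c_i^2}{u_i}
+\frac{1}{2}\,q \cdot \sum_i\frac{c_i}{u_i}\,p_i
+\sum_{i,j}\frac{(p_i \cdot q_j)^2}{4u_i}.$$
In the first term we use $c_i^2/u_i \leq c_i$. In the second term we use
$c_i/u_i=1-v_i/u_i$ and $u_i \geq 1/2$, which give
$$\Big\|\sum_i\frac{c_i}{u_i}\,p_i\Big\| \leq \|p\|+2V \leq 1+2V.$$
In the third term we use $\|p_i\|^2=4u_iv_i$ and
$\sum\|q_j\|^2=2\delta-A$. The result is
$$E \leq \frac{AC}{4}+\frac{(1+2V)\|q\|}{2}+V(2\delta-A),
\qquad C=m+1-2V.$$

Suppose $m=2$. The vector $-e$ bisects the two points of $Q$, so both
$\alpha_j$ equal $\delta/2$. Hence $q=0$ and $A=\delta^2/2$, and
$$E \leq \frac{\delta}{2}\bigg(4V+\frac{3\delta}{4}(1-2V)\bigg).$$
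The expression in parentheses increases with $V$. At $V=V_0$ it is at
most $4V_0$, because $V_0>1/2$.

Suppose $m \geq 3$. We have $0 \leq A \leq \delta^2$ and
$\|q\| \leq 0.8\delta$. Hence
$$E \leq \frac{\delta}{2}\bigg(4V+\frac{\delta}{2}(m+1-2V)
+0.8(1+2V)\bigg).$$
Again the expression in parentheses increases with $V$. At $V=V_0$ it is
at most $4V_0+m\delta/2+2-0.8\delta$.
\endproof

\subsection{Inequality 3}

Set $\overline u=V_0(m+1-V_0)/m$. Then $1/2<\overline u<1$ and
$\Phi_3=2.1\,m\,(\overline u-1/2)>0$. If $C \geq m$ then $P'=P$ and
there is nothing to prove. So, assume that $C<m$, and set
$$D=\frac{m(C'-C)}{2} \in \Big[0,\frac{m\delta}{2}\Big].$$

Passing from $P$ to $P'$ does not increase any distance. Indeed, the
perpendicular parts are scaled by $\lambda$, and for two indices $i,k$ of
$P$ we have
$$|c_i'-c_k'|\,(c_i'+c_k')=\lambda^2\,|c_i-c_k|\,(c_i+c_k),$$
which implies $|c_i'-c_k'| \leq |c_i-c_k|$. Combining this observation
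with Equation \ref{sum} and the bound $C \leq C' \leq m$, we get
$$0 \leq U(P)-U(P')=\frac{(C')^2-C^2-(1-\lambda^2)\|p\|^2}{4} \leq D.$$
Equation \ref{sum} also gives
$$U(P) \leq \frac{(m+1)^2-C^2}{4}=V(m+1-V) \leq m\overline u.$$
Since $h$ is concave and $h'(\overline u) \leq 0$, these two estimates
give
$$m\,h\bigg(\frac{U(P')}{m}\bigg)-m\,h\bigg(\frac{U(P)}{m}\bigg)
\leq -h'(\overline u)\,D.$$
Next, the bonds $u_i'=(1+c_i')/2$ satisfy $u_i' \geq u_i \geq 1/2$. By
concavity again,
$$m\sum_i\big(h(u_i')-h(u_i)\big) \leq h'(1/2)\,D.$$
We add the last two inequalities and use Item 5 of Lemma \ref{hbounds}:
$$L(P')-L(P) \leq \big(h'(1/2)-h'(\overline u)\big)D
\leq 2.1\,(\overline u-1/2)\,\frac{m\delta}{2}=\frac{\delta}{2}\Phi_3.$$

\subsection{The End of the Proof}

\begin{lemma}
$\Phi=\Phi_1+\Phi_2-\Phi_3$ is positive for all $m \geq 2$ and
$\delta \in [0,3/8]$.
\end{lemma}

\startproof
When $m=2$ we have
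\begin{align*}
\Phi_1&=4-7.4\delta+3.2\delta^2-0.4\delta^3,\\
\Phi_2&=-2.1+3.4\delta,\\
\Phi_3&=1.44375-1.575\delta-0.525\delta^2.
\end{align*}
Therefore
$$\Phi=0.45625-2.425\delta+3.725\delta^2-0.4\delta^3
\geq 0.45-2.5\delta+3.5\delta^2.$$
The last quadratic has discriminant $6.25-6.3<0$, so it is positive.

When $m \geq 3$ we use $m/(m-1) \leq 3/2$ and $V_0(1-V_0) \leq 1/4$. These
give
\begin{align*}
\Phi_1 &\geq 2m-\delta-2.4m\delta,\\
\Phi_2 &= m-5.9+4.12\delta-0.45m\delta,\\
\Phi_3 &\leq 0.525m-1.05m\delta+0.525.
\end{align*}
Therefore
$$\Phi \geq m(2.475-1.8\delta)-6.425+3.12\delta \geq 1-2.28\delta>0.$$
In the second step we replaced $m$ by $3$.
\endproof

Equations \ref{star} and \ref{pieces} and the three inequalities give
$$H(X)-H(X^*) \geq \Big[H(P)-m\,h\big(U(P)/m\big)\Big]
+\frac{\delta}{2}\,\Phi.$$
Both terms on the right are non-negative. If both vanish then
$\delta=0$, so that all the points of $Q$ coincide, and the Cluster Lemma
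says that at least $m$ points of $P$ coincide. In this case $X$ is a
weighted triangle. In every other case $H(X^*)<H(X)$. Since
$\|Z(X^*)\| \leq \|Z(X)\|$, the defect of $X^*$ is then strictly less
than that of $X$. The Symmetrization Lemma is proved.

\section{Endgame}
\label{endgame}

Now we allow any $m \geq 1$ and any $a \in (1,2)$. The first three
subsections prove the Triangle Lemma. In them, $X$ is a weighted triangle
with locations $x,x',z$ which maximizes $F_a$ among weighted triangles.
We assume that $X$ is not the dipole. Note that $F_a(X) \geq m(m+1)$.

\subsection{Degenerate Triangles}

Suppose two of the three locations are equal or antipodal. Up to
exchanging $x$ and $x'$ there are four cases. In each case $u$ denotes a
suitable bond.
\begin{center}
\begin{tabular}{ll}
case & $F_a(X)$ \\ \hline
$x'=x$ & $2mu^a$ \\
$z=x$ & $m(m+1)u^a$ \\
$x'=-x$ & $m^2+mu^a+m(1-u)^a$ \\
$z=-x$ & $m+m^2u^a+m(1-u)^a$
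\end{tabular}
\end{center}
Each value is at most $m(m+1)$, and equality forces $u \in \{0,1\}$. Then
$X$ lies on an antipodal pair, with multiplicities whose product is
$m(m+1)$. This makes $X$ the dipole, a contradiction. So no two locations
are equal or antipodal.

The Lagrange condition at $z$ says that $z$ is a multiple of the nonzero
vector $u(z,x)^{\epsilon}x+u(z,x')^{\epsilon}x'$. If the multiple were
positive we would have $z \cdot (x+x')>0$. This would give
$u(z,x)+u(z,x')<1$ and hence $F_a(X)<m^2+m$. So the multiple is negative,
and the origin lies inside the triangle $xx'z$.

The three locations therefore cut a great circle into arcs of lengths
$2\theta_1,2\theta_2,2\theta_3$, where
$$\theta_1,\theta_2,\theta_3 \in (0,\pi/2), \qquad
\theta_1+\theta_2+\theta_3=\pi.$$
We let the third arc be the one joining $x$ to $x'$. Then
$$F_a=m\sin^{2a}\theta_1+m\sin^{2a}\theta_2+m^2\sin^{2a}\theta_3.$$
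Set $k=2a-1$ and $\psi(\theta)=\sin^k\theta\cos\theta$. At the maximum we
have
\begin{equation}
\label{critical}
\psi(\theta_1)=\psi(\theta_2)=m\,\psi(\theta_3).
\end{equation}

\subsection{Asymmetric Triangles}

\begin{lemma}
$\theta_1=\theta_2$.
\end{lemma}

\startproof
Suppose that $\theta_1<\theta_2$. We will find a curve of weighted
triangles along which $F_a$ has a strict minimum at $X$.

A pair $0<\theta_1<\theta_2<\pi/2$ satisfies
$\psi(\theta_1)=\psi(\theta_2)$ if and only if there is some $\tau>0$
such that
$$\sin\theta_1=\exp(-\tau)\sin\theta_2, \qquad
\cos\theta_2=\exp(-k\tau)\cos\theta_1.$$
For each $\tau>0$ these equations have one solution, given by
$$\sin^2\theta_2=\frac{1-\exp(-2k\tau)}{1-\exp(-4a\tau)}, \qquad
\cos^2\theta_1=\frac{1-\exp(-2\tau)}{1-\exp(-4a\tau)}.$$
Setting $\theta_3=\pi-\theta_1-\theta_2$, we get a smooth curve of
weighted triangles which passes through $X$ at some parameter $\tau_0$.
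Along this curve,
$$\sin\theta_1\sin\theta_2=\frac{\sinh k\tau}{\sinh 2a\tau}, \qquad
\cos\theta_1\cos\theta_2=\frac{\sinh\tau}{\sinh 2a\tau}.$$
Subtracting, and using $k=a+\epsilon$ and $1=a-\epsilon$, we find
$$\cos\theta_3=\frac{\sinh\epsilon\tau}{\sinh a\tau}, \qquad
\sin^2\theta_3=\frac{\sinh k\tau\,\sinh\tau}{\sinh^2 a\tau}.$$
The function $t\coth t$ is strictly increasing for $t>0$, so
$\cos\theta_3$ has negative logarithmic derivative. Hence
$d\theta_3/d\tau>0$. The same four formulas give
$$\frac{\psi(\theta_1)}{\psi(\theta_3)}
=\frac{\sqrt{\psi(\theta_1)\psi(\theta_2)}}{\psi(\theta_3)}
=\bigg(\frac{\tanh a\tau}{2\sinh\tau}\bigg)^{\epsilon}\,
\frac{\tanh a\tau}{2\sinh\epsilon\tau}.$$
This ratio is strictly decreasing in $\tau$, because $(\tanh t)/t$
decreases and $(\sinh t)/t$ increases. By Equation \ref{critical} it
equals $m$ at $\tau_0$. Therefore
$$\frac{dF_a}{d\tau}=2am\,\big(m\psi(\theta_3)-\psi(\theta_1)\big)\,
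\frac{d\theta_3}{d\tau}$$
is negative for $\tau<\tau_0$ and positive for $\tau>\tau_0$. This
contradicts the maximality of $X$. The case $\theta_2<\theta_1$ is
symmetric.
\endproof

\subsection{Isosceles Triangles}
\label{isosceles}

We now know that $X=\Delta(y)$, with $y=\cos\theta_3 \in (0,1)$. Define
\begin{equation}
\phi(y)=F_a(\Delta(y))=m^2(1-y^2)^a+2m\bigg(\frac{1+y}{2}\bigg)^a.
\end{equation}
Then
$$\phi'(y)=am\bigg(\frac{1+y}{2}\bigg)^{\epsilon}
\Big(1-2my(2-2y)^{\epsilon}\Big).$$
The function $2my(2-2y)^{\epsilon}$ vanishes at $0$ and $1$. It strictly
increases on $[0,1/a]$ and strictly decreases on $[1/a,1]$. At the point
$y=1/(2m) \leq 1/2<1/a$ it is at least $1$. So Equation \ref{height} has
exactly one solution $y_a$ in $(0,1/2]$, and
\begin{equation}
y_a \leq \frac{1}{2m}.
\end{equation}
Moreover, the sign pattern of $\phi'$ on $(0,1)$ is $+,-,+$, with the
first change at $y_a$ and the second beyond $1/a$. Hence $y_a$ is the
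only local maximum of $\phi$ in $(0,1)$. The Triangle Lemma is proved.

\subsection{The Crossing}

Here we prove the Crossing Lemma. From what we have just said,
\begin{equation}
\label{max}
M(a)=\max_{0 \leq y \leq 1/(2m)} F_a(\Delta(y)).
\end{equation}
This formula defines a continuous function on $[1,2)$. It is strictly
decreasing, because each $\Delta(y)$ in Equation \ref{max} has a bond
strictly between $0$ and $1$. Taking $y=1/(2m)$ and using Equation
\ref{sum}, we see that $M(1)=N^2/4>m(m+1)$. It remains to check that
$M(\overline a)<m(m+1)$.

When $m=1$ we have $y_a=1/2$ and $M(3/2)=9\sqrt 3/8<2$.

When $m \geq 2$ we take $a=6/5$ and $0 \leq y \leq 1/(2m) \leq 1/4$. The
inequality $(1+t)^{1/5} \leq 1+t/5$ gives
$$(1-y^2)^a \leq 1-1.2y^2+0.2y^4 \leq 1-1.1875y^2, \qquad
(1+y)^a \leq 1+1.2y+0.2y^2.$$
Setting $t=my$ and using Equation \ref{fifth}, we get
\begin{align*}
\phi(y) &\leq m^2-1.1875t^2+0.871\,(m+1.2t+0.1t^2)\\
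&\leq m^2+0.871m+1.046t-1.1t^2\\
&<m^2+0.871m+0.25.
\end{align*}
The last step uses $1.046^2<1.1$. Since $0.129m>0.25$, we get
$M(6/5)<m(m+1)$. This proves the Crossing Lemma, and with it the Main
Theorem.

\subsection{Locating the Constant}

\noindent
{\bf Proof of Theorem \ref{constant}:}
At $y=y_a$ we have $2my(1-y^2)^{\epsilon}=((1+y)/2)^{\epsilon}$.
Substituting this into $\phi$ gives
$$M(a)=\frac{2m}{y_a}\bigg(\frac{1+y_a}{2}\bigg)^{a+1}.$$
So Equation \ref{transition} says that $M(a)=m(m+1)$. By the Crossing
Lemma, $a_N$ is the only solution in $(1,2)$.

With $t=my$, Equation \ref{max} says that $M(a)-m(m+1)$ is the maximum,
over $t \in [0,1/2]$, of
$$m^2\bigg(\Big(1-\frac{t^2}{m^2}\Big)^a-1\bigg)
+2^{-\epsilon}m\bigg(\Big(1+\frac{t}{m}\Big)^a-1\bigg)
-m(1-2^{-\epsilon}).$$
The first two terms are difference quotients of convex functions, with
steps $1/m^2$ and $1/m$, so they do not increase with $m$. The third term
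strictly decreases with $m$. Hence $a_{N+2}<a_N$, which is to say
$s_N<s_{N+2}$.

The sum of the first two terms is $-at^2+2^{-\epsilon}at+O(1/m)$,
uniformly in $a$ and $t$. Maximizing over $t$, we find that at $a=a_N$
$$m(1-2^{-\epsilon})=\frac{a\,4^{-\epsilon}}{4}+O(1/m).$$
This shows first that $\epsilon=O(1/m)$ and then that
$m\epsilon\log 2=1/4+O(1/m)$. Since $s_N=-2-2\epsilon$ and $2m=N-1$, the
asymptotic formula follows.
\endproof

\noindent
{\bf Proof of Corollary \ref{concave}:}
Fix $s<-2$. Since $s_N \to -2$, we have $s<s_{2m-1}<s_{2m+1}$ for all
large $m$. By the Main Theorem, the maximum of $F_a$ is then $m(m-1)$ for
$2m-1$ points and $m(m+1)$ for $2m+1$ points. For $2m$ points it is
$m^2$, because $F_a \leq U \leq m^2$ with equality for the even antipodal
split. So the largest average of $u^a$ over pairs is $m/(2m-1)$ for both
$2m-1$ and $2m$ points, and $(m+1)/(2m+1)$ for $2m+1$ points. Therefore
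$$v_s(2m-1)-2v_s(2m)+v_s(2m+1)=\frac{2^{-s}}{|s|\,(4m^2-1)}>0$$
for all large $m$.
\endproof

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{8pt}

[{\bf B}] G. Bj\"orck, {\it Distributions of positive mass, which
maximize a certain generalized energy integral\/}, Ark. Mat. {\bf 3}
(1956) 255--269.

[{\bf CK}] H. Cohn and A. Kumar, {\it Universally optimal distribution of
points on spheres\/}, J. Amer. Math. Soc. {\bf 20} (2007) 99--148.

[{\bf D}] J. Dal\'en, {\it Algebraic bounds on standardized sample
moments\/}, Statist. Probab. Lett. {\bf 5} (1987) 329--331.

[{\bf DLT}] P. D. Dragnev, D. A. Legg, and D. W. Townsend, {\it Discrete
logarithmic energy on the sphere\/}, Pacific J. Math. {\bf 207} (2002).

[{\bf HS}] X. Hou and J. Shao, {\it Spherical distribution of 5 points
with maximal distance sum\/}, arXiv:0906.0937 (2009).

[{\bf KLT}] L. Kryvonos, L. Liehr, and M. A. Taylor, {\it Energy
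minimization for eight points on the sphere\/}, arXiv:2609.22077 (2026).

[{\bf M}] O. R. Musin, {\it Majorization and minimal energy on
spheres\/}, arXiv:2001.04067 (2020).

[{\bf MKS}] T. W. Melnyk, O. Knop, and W. R. Smith, {\it Extremal
arrangements of points and unit charges on a sphere: equilibrium
configurations revisited\/}, Canad. J. Chem. {\bf 55} (1977) 1745--1761.

[{\bf NBK}] R. Nerattini, J. S. Brauchart, and M. K.-H. Kiessling,
{\it Optimal $N$-point configurations on the sphere: ``magic'' numbers
and Smale's 7th problem\/}, J. Stat. Phys. {\bf 157} (2014);
arXiv:1307.2834.

[{\bf S1}] R. E. Schwartz, {\it The 5 electron case of Thomson's
problem\/}, Exp. Math. {\bf 22} (2013); arXiv:1001.3702.

[{\bf S2}] R. E. Schwartz, {\it The phase transition in five point energy
minimization\/}, arXiv:1610.03303 (2016).

[{\bf S3}] R. E. Schwartz, {\it Divide and conquer: a distributed
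approach to five point energy minimization\/}, arXiv:2301.05090 (2023).

[{\bf Sa}] P. A. Samuelson, {\it How deviant can you be?\/}, J. Amer.
Statist. Assoc. {\bf 63} (1968) 1522--1525.

[{\bf Y}] V. A. Yudin, {\it Minimum potential energy of a point system of
charges\/}, Discrete Math. Appl. {\bf 3} (1993) 75--81.

\endgroup

\end{document}
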